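\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\tO}{\widetilde O}

\title{Optimal Parallel Convex Hulls in 2D and 3D\\ when Simultaneous Errors Are Correlated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goodrich and Sridhar gave optimal parallel algorithms for 2D and 3D convex hulls when every geometric primitive errs independently. We ask whether the processors need to err independently of one another. We let an adversary correlate the errors of each parallel step arbitrarily, provided that each answer, given the past, is wrong with probability at most a known constant $p\in(0,1/2)$. Primitives are polynomial sign tests on $O(1)$ points, and all other operations are exact. For $n$ points in general position in 2D or 3D and any $\delta\le1/3$, we give randomized CREW PRAM algorithms that construct the hull with probability at least $1-\delta$ in $O(\log(n/\delta))$ span and $O(n\log(n/\delta))$ work. The same holds for sorting. Both bounds are optimal, the first regardless of the number of processors. Failure sweeping relies on few subproblems failing at once, which need not hold in this model. Our main tool is instead a pipelined simulation in which every stage of a computation keeps re-evaluating itself while later stages proceed.
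\end{abstract}

\section{Introduction}
Processors that run side by side tend to fail together. They share hardware, an environment, and often a source of randomness. The noisy primitives model of parallel computational geometry~\cite{GS} nevertheless treats every call to a primitive, on every processor, as a separate coin flip. In this paper, we ask whether optimal algorithms still exist when calls made at the same time have arbitrarily dependent errors.

Both motivations offered for the model lead to this question. In quantum hardware, one physical event can cause errors across a whole chip~\cite{McEwen}. When noise comes from hashing, as in Viola's protocols~\cite{Viola}, it is economical to draw one hash function per step and share it. Each answer is then still likely to be right, but the answers are not independent.

One remedy is to ask each question $O(\log n)$ times in a row, which multiplies both span and work by $\log n$. Asking the copies in parallel is useless, since they may all receive the same answer. For independent noise, Goodrich and Sridhar~\cite{GS} avoid this factor by \emph{failure sweeping}: small subproblems are solved with low confidence, and the few that fail are recomputed by brute force. Now suppose that, with probability $p$, every answer in a step is wrong. Subproblems of size $m$ that run together for $O(\log m)$ steps then all receive only wrong answers with probability $m^{-O(1)}$. We therefore cannot count on few of them failing.\footnote{The analysis in~\cite{GS} counts failures with Markov's inequality, which may suggest that independence is not needed. But if subproblems of size $m$ fail with probability $m^{-c'}$, that count gives their parent the bound $m^{2/3-c'}$, whereas the induction asks for $m^{-2c'}$. Independence among the subproblems closes this gap.} Giving each level of recursion $\Theta(\log n)$ steps would restore the confidence, but would lose a factor of $\log\log n$.

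\paragraph{Related Prior Work.}
The closest work is that of Goodrich and Sridhar~\cite{GS}, who obtain $O(\log n)$ span and $O(n\log n)$ work with high probability for 2D and 3D hulls. It builds on the sequential algorithms of Eppstein, Goodrich, and Sridhar~\cite{EGS}. Optimal parallel noisy sorting is due to Feige, Raghavan, Peleg, and Upfal~\cite{FRPU}, Leighton, Ma, and Plaxton~\cite{LMP}, and Goodrich and Jacob~\cite{GJ}. Braverman, Mao, and Weinberg~\cite{BMW} study noisy selection in few rounds. All of these results assume independent errors. Work on sorting with lies, such as~\cite{Bagchi}, instead bounds the total number of wrong answers, whereas in our model a constant fraction may be wrong. We know of no earlier optimal parallel algorithm in our model, even for sorting.

Our pipeline resembles the rollback compiler of Awerbuch and Varghese~\cite{AV}, which stores every stage of a computation and continually recomputes it. We analyze it by tracing a chain of delays backward in time, as is done for networks with independent noise by Rajagopalan and Schulman~\cite{RSch} and by Censor-Hillel {\it et al.}~\cite{CHHZ}. On the geometric side, we use the random sampling of Clarkson and Shor~\cite{CS} and the parallel recursion and polling of Reif and Sen~\cite{RS}.

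\paragraph{Our Results.}
Call noise \emph{step-correlated} if each answer, given all earlier steps, is wrong with probability at most a known constant $p\in(0,1/2)$. For inputs in general position and $\delta\le1/3$, we prove the following.
\begin{itemize}
\item Sorting, 2D hulls, and 3D hulls have randomized CREW PRAM algorithms with failure probability at most $\delta$, worst-case span $O(\log(n/\delta))$, and $O(n)$ processors (Theorems~\ref{thm:sort}, \ref{thm:2d}, and~\ref{thm:3d}).
\item The span and the work are optimal (Theorem~\ref{thm:lower}). The span bound holds even with unlimited processors and free computation. Under independent noise, by contrast, one sufficiently large batch of calls determines the hull.
\item If the adversary may also dictate every answer in $B$ steps of its choice, for a known $B$, the span grows by only $O(B)$ (Corollary~\ref{cor:seize}).
\end{itemize}
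For $\delta=n^{-c}$ we thus obtain the bounds of~\cite{GS} under a weaker assumption on the noise. Our 2D algorithm uses random bits, while theirs is presented as deterministic. As in~\cite{GS}, our primitives include constant-size predicates other than orientation tests. The constant factors are large.

The method has two halves. Pipelining (Theorem~\ref{thm:pipe}) makes the cost of noise in span additive, but needs a processor for every operation, so we apply it to a random sample. The sample cuts the input into small pieces. Within a small piece the processors have time to agree on a common state, check it, and backtrack together.

\section{Preliminaries}
\paragraph{Step-Correlated Noise.}
We use a CREW PRAM whose processors can toss coins and whose words can hold an address or a step count. Memory holds indices and counters, and operations on these are exact. In particular, $m$ processors can compute prefix sums of $m$ integers, or sort them~\cite{Cole}, in $O(\log m)$ span.

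Coordinates are reachable only through \emph{primitives}. A primitive reports whether one of a fixed finite set of polynomials is positive at the coordinates of $O(1)$ named input points. In each step, every processor may call one primitive. An adversary sees the input, the history including all coins tossed so far, and the current calls. It draws the answers from any joint distribution in which each single answer is wrong with probability at most $p$.

Conditioning step by step shows that error probabilities at distinct steps multiply. It also gives the usual Chernoff bound: the majority of $t$ consecutive repetitions is wrong with probability at most $(4p(1-p))^{t/2}$. A \emph{test} is any computation of $O(1)$ bits from $O(1)$ primitives. With constant repetition, a test occupies one \emph{round} of $O(1)$ steps and errs with probability at most $6^{-4}$, given everything before that round.

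\paragraph{Conventions.}
\emph{General position} means distinct keys for sorting. In 2D it means distinct $x$-coordinates and no three collinear points. In 3D it means no four coplanar points and no three points in a vertical plane.

Logarithms are binary. ``W.h.p.'' means with failure probability at most $n^{-c}$, where $c$ can be made any constant. We let $\lambda=\Theta(\log n)$ be a power of two, with a sufficiently large constant factor. The notation $\tO$ hides factors of $2^{O((\log\log n)^2)}$, which is more than polylogarithmic. We write failure probabilities as $2^{-\Lambda}$.

Every routine is cut off at its nominal span and size, and illegal pointers read as blanks. Processors write only to their own cells or to addresses produced by exact prefix sums and sorting. Wrong answers can therefore spoil an output, but not the resource bounds or the exclusivity of writes.

\paragraph{Pushdown Walks with Epochs.}
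We need a version of the pushdown random walk of~\cite{EGS}, which extends the noisy search of~\cite{FRPU}. Consider a computation whose states have \emph{levels} $0,\dots,L$ and are either \emph{valid} or \emph{invalid}. The start state has level $0$ and is known to be valid. A procedure \textsc{Check} judges validity, and a procedure \textsc{Next} produces a state one level higher.

The walk keeps a stack, initially holding the start state. In one \emph{epoch} it checks the top state. If the state is rejected, it is popped. Otherwise we push the result of \textsc{Next}, or a copy of the state if its level is $L$. The epoch \emph{errs} if \textsc{Check} is wrong or if \textsc{Next} turns a valid state into an invalid one.

\begin{lemma}\label{lem:walk}
Let $L,\tau\ge1$. Suppose that each epoch has span $O(\tau)$ and, given the past, errs with probability at most $2^{-8\tau}$. Then we can find a valid state of level $L$ in $O(L\tau+\Lambda)$ span with probability at least $1-2^{-\Lambda}$.
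\end{lemma}
\begin{proof}
Run $E=2L+\lceil\Lambda/\tau\rceil$ epochs. The probability that at least $E/4$ of them err is at most $2^E2^{-2\tau E}\le2^{-\Lambda}$. Suppose that fewer do.

Let $\Phi$ be the number of valid entries on the stack minus the number of invalid ones. An epoch that does not err raises $\Phi$ by one, and any other lowers it by at most one. So finally $\Phi>E/2\ge L$. At most $L$ entries have level below $L$, and all other entries are copies of one state. That state must be present and valid.
\end{proof}

We record two ways to meet the hypothesis.

\emph{Searches.} A \emph{search structure} is a DAG in which every node has a region described by $O(1)$ inequalities. The root's region is the whole space, and the sinks have disjoint regions. For a query in the region of a non-sink node, one test selects a successor whose region contains the query. Call a node valid if its region contains the query. An epoch is then a single test, so one processor finds the right sink of a structure of depth $L$ in $O(L+\Lambda)$ time.

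\emph{Batches.} Suppose that an epoch consists of $O(1)$ parallel batches of $O(m)$ tests, together with exact bookkeeping of span $O(\tau)$ on $m$ processors, where $\tau\ge\log m$. Repeating each batch $O(\tau)$ times meets the hypothesis with $O(m)$ processors.

\section{Pipelining with Noisy Primitives}\label{sec:pipe}
A \emph{pointer circuit} of size $W$ and depth $D$ has $W$ gates arranged in $D$ layers, and a read-only memory holding indices and coin tosses. Each gate runs a constant-time program. It reads at most $b=O(1)$ cells, each of which is a memory cell or the output of a gate in an earlier layer. It then makes at most one test and outputs $O(1)$ words. The addresses and the test may depend on the values already read. The restriction, compared with a PRAM, is that a gate cannot choose where to write, as in the owner-write model~\cite{DR}. Our circuits are regular arrays of gates, so a processor can work out the role of its gate from its index.

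\begin{theorem}\label{thm:pipe}
Under step-correlated noise, $W$ processors can find the noise-free outputs of all gates of a pointer circuit in $O(D+\log W+\Lambda)$ span, with probability at least $1-2^{-\Lambda}$.
\end{theorem}
\begin{proof}
Give each gate a processor, and let all outputs start blank. In each of $T$ rounds, \emph{every} gate performs its reads, using the outputs of the previous round. Call the sequence of values read its \emph{view}. If the view differs from that of the previous round, the gate forgets its old test outcomes. It then makes its test once, and computes its output from the view and the most frequent outcome that it remembers.

Fix the memory contents. The noise-free evaluation defines the true view and true output of each gate. It also defines the gate's at most $b$ \emph{parents}, the gates that it reads.

Suppose that gate $g$ has a wrong output after round $t\ge1$. Let $t'\le t$ be the last round in which its view was not the true one, with $t'=0$ if there is none. If $t'<t$, then $g$ remembers exactly the outcomes from rounds $t'+1,\dots,t$, and these all come from the true test. So at least half of its tests in this possibly empty interval erred.

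If $t'\ge2$, consider the first wrong value in the view of round $t'$. The values before it were right, so it was read from the right address. Hence some parent of $g$ had a wrong output after round $t'-1$. Repeat the argument with that parent and that round, stopping when $t'\le1$.

Starting from a wrong output after round $T$, we obtain a chain of at most $D$ gates. The rounds $1,\dots,T$ are divided into their \emph{disjoint} intervals and at most $D$ separating rounds. Label each round as a separator, an error by the gate whose interval contains it, or neither. There are at most $Wb^D3^T$ choices of chain and labels. Each names at least $(T-D)/2$ specific tests, in distinct rounds, that all erred. For $T\ge2D$ this has probability at most $(6^{-4})^{T/4}=6^{-T}$.

The failure probability is thus at most $Wb^D2^{-T}$, and $T=O(D+\log W+\Lambda)$ suffices.
\end{proof}

Prefix sums, tournaments, and binary searches are naturally pointer circuits. To compact an array, each output position searches the prefix sums for its item. We also need to group items by key without writing to computed addresses.

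\begin{lemma}\label{lem:group}
A pointer circuit of depth $O(t+\log N)$ and size $O(N(t+\log N)^2)$ sorts $N$ items by $t$-bit integer keys.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:group}.
\end{proof}

\paragraph{Sampling Trees.}
We twice use the following wasteful form of the recursion of Reif and Sen~\cite{RS}. Let $k\le r\le n$ be powers of two, and let $\varepsilon>0$ be a small constant. Set
\[
m_0=r,\qquad m_{i+1}=\max\bigl(k,\,2^{\lfloor(1-\varepsilon)\log m_i\rfloor}\bigr),\qquad s_i=\lambda m_i/m_{i+1},
\]
stopping when $m_i=k$. This takes $O(\log\log n)$ levels. A node at depth $i$ holds a list in an array of $m_i$ slots, some of which may be blank. It draws $s_i$ slots uniformly and independently, and uses their contents to define $O(s_i)$ children. If a child's list does not fit in $m_{i+1}$ slots, we report an \emph{overflow}.

There are $O(\lambda)^i\,r/m_i=\tO(r/m_i)$ nodes at depth $i$. Suppose that each is processed by a circuit of depth $O(\log(\lambda m_i))$ and size $s_i^{O(1)}+\lambda^{O(1)}m_i$. Since $s_i\le2\lambda m_i^\varepsilon$, a small enough $\varepsilon$ makes this size $\lambda^{O(1)}m_i$. The whole tree is then a circuit of size $\tO(r)$ and depth $O(\log n+(\log\log n)^2)=O(\log n)$.

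\section{A Randomized 2D Convex Hull Algorithm for CREW PRAM}
\paragraph{Outline of Our Algorithm.}
We first sort the points, in a way that shows both halves of our method. The hull of sorted points takes only linear work, so Theorem~\ref{thm:pipe} then applies directly.

\begin{theorem}\label{thm:sort}
Under step-correlated noise, a randomized algorithm whose only primitives are comparisons sorts $n$ distinct keys with probability at least $1-\delta$, using $O(n)$ processors and $O(\log(n/\delta))$ span.
\end{theorem}
\begin{proof}
We first sort w.h.p.\ in $O(\log n)$ span, and we may assume that $n$ is large.

A sampling tree with $k=1$ sorts up to $r$ keys as follows. A node ranks its sampled keys by comparing all pairs. Its children are the half-open intervals between them. Each key finds its child by binary search, and Lemma~\ref{lem:group} forms the lists. A given run of $m_{i+1}$ consecutive keys is missed by the sample with probability at most $e^{-\lambda}$, so w.h.p.\ nothing overflows. Compacting the leaves gives the sorted order.

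Now include each input key in a set $R$ independently with probability $\rho$. Choose $1/\rho=\tO(1)$ so that the circuit for $2\rho n$ keys has size $O(n)$, and sort $R$ by Theorem~\ref{thm:pipe}. Every other key locates itself in $R$ by Lemma~\ref{lem:walk}, and an exact sort gathers the keys into buckets. W.h.p.\ each bucket has size $m\le\lambda/\rho=\tO(1)$.

Each bucket runs merge sort on $O(m)$ processors, merging by simultaneous binary searches. A state consists of the current runs and, for each key, its current search interval in the partner run. It is valid if all runs are increasing and every key lies in its interval, which takes $O(m)$ comparisons to check. \textsc{Next} halves all intervals. At the end of a pass, it instead reorders the keys by an exact sort on their computed ranks and resets the intervals. Lemma~\ref{lem:walk} applies with $L=O(\log^2m)$, $\tau=O(\log m)$, and $\Lambda=\Theta(\log n)$. So w.h.p.\ all buckets are sorted in span $O(\log^3m+\log n)=O(\log n)$.

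For general $\delta$, apply Lemma~\ref{lem:walk} once more, with $L=1$ and $\tau=\lceil\log n\rceil$. Here \textsc{Next} runs the algorithm above with fresh coins, and \textsc{Check} verifies that the output is a permutation and compares adjacent keys.
\end{proof}

\begin{theorem}\label{thm:2d}
Under step-correlated noise, a randomized algorithm computes the convex hull of $n$ points in general position in the plane with probability at least $1-\delta$, using $O(n)$ processors and $O(\log(n/\delta))$ span.
\end{theorem}
\begin{proof}
Sort by $x$-coordinate. By Theorem~\ref{thm:pipe} and symmetry, it suffices to give a circuit of size $O(n)$ and depth $O(\log n)$ for the upper hull. We follow the linear-work algorithm of Goodrich~\cite{G87}.

Cut the sequence into $N=O(n/\log n)$ blocks of at most $\ell=\lceil\log n\rceil$ points. A chain of $O(\ell)$ gates runs Graham's scan on a block, keeping the stack as a linked list of gate outputs. A second chain pops the stack into an array.

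The hull of $M$ consecutive blocks uses a contiguous range of each block's hull, so we store it as an array of nonempty ranges. Searching first among the ranges and then within one gives a search tree on this hull of height $h=O(\log(M\ell))$. The procedure of Overmars and van Leeuwen~\cite{OvL} finds the common tangent of two $x$-separated upper hulls by descending in one of their trees after each test. It is therefore a chain of $O(h)$ gates.

To build the hull of $M$ blocks, recurse on $\Theta(\sqrt M)$ groups of $O(\sqrt M)$ blocks and compute all $O(M)$ common tangents. For each group, tournaments find the least slope $\alpha$ of a tangent to a group on its left, and the greatest slope $\beta$ of a tangent to a group on its right. We take $\alpha=+\infty$ or $\beta=-\infty$ if there is no such group. The group touches the combined hull's supporting line of slope $s$ exactly when $\beta\le s\le\alpha$. So it contributes the chain between the two points of tangency if $\beta<\alpha$, and nothing otherwise. We clip and compact the ranges accordingly.

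This merge takes $O(Mh)$ gates in $O(h)$ layers. Over the $O(\log\log n)$ levels of recursion, the values of $h$ sum to $O(\log n)$. The size is therefore $O(N\log n)=O(n)$, and the depth is $O(\log n)$.
\end{proof}

\section{A Randomized 3D Convex Hull Algorithm for CREW PRAM}
\paragraph{Outline of Our Algorithm.}
Let $P$ be the input. We compute the hull of a sample of $n/\tO(1)$ points by pipelining, and list the points beyond each of its facets. These \emph{conflict lists} split $P$ into subproblems of size $\tO(1)$ and total size $O(n)$. After a second split, the subproblems are so small that any polynomial overhead is affordable.

The main difficulty is computing the lists. One point may lie beyond many facets, yet we can afford only $O(1)$ processors per conflict and $O(1)$ phases of searching.

\paragraph{Structures on the Sample.}
A number is \emph{derived} if it is the value of one of a fixed finite set of rational functions at the coordinates of $O(1)$ input points. We store it by naming the function and the points. Every geometric object below is described by $O(1)$ derived numbers, so constant-size questions about these objects are tests. The first structure is that of Dobkin and Lipton~\cite{DL}, parallelized as in~\cite{RS}.

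\begin{lemma}\label{lem:sign}
Given $s\ge2$ affine functions on $\mathbb R^3$ with derived coefficients, a pointer circuit of size $s^{O(1)}$ and depth $O(\log s)$ builds a search structure of depth $O(\log s)$. On the region of each sink, all the functions have constant sign. The sink stores these signs and a list of the positive functions.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sign}.
\end{proof}

The second structure is a form of shallow cutting~\cite{Mat}. A \emph{prism} is a set $\{(x,y,z):(x,y)\in\Gamma,\ z\le h(x,y)\}$. Its \emph{base} $\Gamma$ is a closed, possibly unbounded trapezoid with walls parallel to the $y$-axis. Its \emph{ceiling} $h$ is a plane or $+\infty$. A plane \emph{cuts} a prism if some point of the prism lies strictly above it.

\begin{lemma}\label{lem:prism}
Let $32\le k\le r\le n$, where $k$ and $r$ are powers of two. Let $F$ be a set of at most $r$ nonvertical planes with derived coefficients. A randomized pointer circuit of size $\tO(r)$ and depth $O(\log n)$ either reports an overflow, which w.h.p.\ it does not, or builds a \emph{$k$-cutting}. This consists of $\tO(r/k)$ prisms, each with the list of the at most $k$ planes that cut it, and a search structure of depth $O(\log n)$ that assigns a prism $\sigma(q)$ to every $q\in\mathbb R^3$. Moreover:
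\begin{enumerate}
\item[(a)] If $k=r$, or if no plane of $F$ passes strictly below $q$, then $q\in\sigma(q)$.
\item[(b)] If exactly $j$ planes pass strictly below a fixed point $q$, the probability that the cutting is built and $q\notin\sigma(q)$ is at most $\lambda^2j/k$.
\item[(c)] If no four planes share a point, the lists can instead hold all planes that meet the prism.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:prism}.
\end{proof}

\begin{cor}\label{cor:hull}
A randomized pointer circuit of size $\tO(r)$ and depth $O(\log n)$ computes the hull of $r$ input points, $4\le r\le n$, unless it reports an overflow, which w.h.p.\ it does not.
\end{cor}
\begin{proof}
Dualize $(a,b,c)$ to the plane $z=c-ax-by$. Lower facets become vertices of the lower envelope, and no four of the planes share a point. Build a $32$-cutting with the lists of~(c). By~(a), each vertex lies in a prism, whose list then contains its three planes. Conversely, a point common to three listed planes is a vertex if it lies in the prism and on or below all listed planes. We test the $O(1)$ triples in each list and remove duplicates by Lemma~\ref{lem:group}. Upper facets are symmetric.
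\end{proof}

\paragraph{Computing the Conflict Lists.}
For a facet $f$ of the hull of a subset of $P$, let $K_f$ be the set of points of $P$ strictly beyond $f$. Let $P_f$ be $K_f$ together with the three vertices of $f$. As in Chan's range reporting structure~\cite{Chan}, a point will use a cutting to get a list of facets that it might conflict with. This list may be too long by a polylogarithmic factor. We recover that factor by resolving $\lambda^4$ entries with each search.

\begin{lemma}\label{lem:lists}
For $n$ above a constant $n_0$, there is an algorithm with $O(n)$ processors and $O(\log n)$ span that tosses all its coins $\omega$ at the outset and behaves as follows.
\begin{enumerate}
\item[(i)] Without noise, it either aborts or outputs the hull of some $R\subseteq P$ with $|R|\ge4$, together with all lists $P_f$. These satisfy $\max_f|P_f|=\tO(1)$ and $\sum_f|P_f|=O(n)$. W.h.p.\ over $\omega$, it does not abort.
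\item[(ii)] For every $\omega$, its output under step-correlated noise is w.h.p.\ its noise-free output.
\end{enumerate}
\end{lemma}
\begin{proof}
We describe the noise-free algorithm. It aborts if a circuit overflows or if a size bound stated below is violated.

\emph{Sampling.} Put each point in $R$ independently with probability $\rho$, where $1/\rho=\tO(1)$ is fixed below. Let $r$ be the least power of two that is at least $4\rho n$. W.h.p.\ $4\le|R|\le2\rho n$, so the hull of $R$ has at most $r$ facets. An oriented triple $f$ with $w_f$ points beyond it is a facet with probability $\rho^3(1-\rho)^{w_f}$. Hence w.h.p.\ every facet has $|K_f|\le\lambda/\rho$.

We also have the Clarkson--Shor bound
\[
\mathbb E\sum_f|K_f|=\sum_{\text{triples }f}w_f\rho^3(1-\rho)^{w_f}\le\frac8\rho\sum_{\text{triples }f}(\rho/2)^3(1-\rho/2)^{w_f}\le8n.
\]
Here we used $1-\rho\le(1-\rho/2)^2$ and $w(1-\rho/2)^w\le1/\rho$. The last sum is the expected number of facets at sampling rate $\rho/2$, which is at most $\rho n$.

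\emph{Preparation.} Compute the hull of $R$ by Corollary~\ref{cor:hull}. Let $F$ be the planes of its upper facets; everything below is also done symmetrically for the lower facets. Put $k_0=\lambda^4$. Build one \emph{primary} $k_0$-cutting of $F$. For each power of two $k$ with $k_0\le k\le r$, build $\lambda$ independent \emph{backup} $k$-cuttings, at most $\lambda^2$ in all. Chop every list of every $k$-cutting into $k/k_0$ batches of at most $k_0$ planes, and apply Lemma~\ref{lem:sign} to each batch.

Call $R$ together with these structures a \emph{candidate}. We prepare $\lambda$ independent candidates. Their circuits have depth $O(\log n)$ and total size $\tO(\rho n)$, where the hidden factor does not depend on $\rho$. Choose $\rho$ so that this size is at most $n$ and $r\le n/\lambda^4$.

\emph{Reporting.} Given a candidate and a set $Y\subseteq P$, we find all conflicts of $Y$ in three phases.
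\begin{enumerate}
\item Each $q\in Y$ searches the primary cutting. If $q\in\sigma(q)$, it takes that prism's list. Otherwise $q$ is \emph{heavy}.
\item Each heavy point gets $\lambda^2$ processors and searches all backup cuttings. Among those with $q\in\sigma(q)$, it takes the list from the first with the least $k$. One exists, since $k=r$ always qualifies.
\item Each point gets one processor for each batch of its list. That processor searches the batch's structure to find the planes strictly below the point.
\end{enumerate}
Every plane strictly below $q$ cuts every prism containing $q$, so no conflict is missed. Prefix sums and an exact sort then arrange the conflicts by facet.

Let $j_q$ be the number of planes strictly below $q$. If $k\ge2\lambda^2j_q$, then by Lemma~\ref{lem:prism}(b) the probability that all $\lambda$ backups for $k$ are built and miss $q$ is at most $2^{-\lambda}$. So w.h.p.\ every $q\in P$ would choose $k\le\max(k_0,4\lambda^2j_q)$, and so use at most $1+j_q$ batches.

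Let $H\subseteq P$ be the set of points that are heavy for the upper or the lower facets. The number of processors needed is proportional to
\[
\cost(Y)=|Y|+\lambda^2|Y\cap H|+\sum_f|Y\cap K_f|,
\]
and the procedure also computes this cost. By Lemma~\ref{lem:prism}(b) with $k_0=\lambda^4$, the expectation of $\lambda^2|H|$ given $R$ is at most $\sum_f|K_f|$. Counting the cost as zero if preparation aborts, we get $\mathbb E\cost(P)\le17n$. By Markov's inequality and the independence of the candidates, w.h.p.\ some candidate has $\cost(P)\le34n$. Also, every candidate has $\cost(P)\le n+\lambda^2n+r\lambda/\rho=O(\lambda^2n)$.

\emph{Polling.} We identify a cheap candidate as in~\cite{RS}. Put each point in $Y$ independently with probability $\gamma=\lambda^{-3}$. For a fixed $A\subseteq P$, Chernoff bounds give
\[
\gamma|A|/2-O(\lambda)\le|Y\cap A|\le2\gamma|A|+O(\lambda)
\]
with probability at least $1-2^{-\lambda}$. The cost is a sum of $1+\lambda^2+r=O(r)$ such terms at most, and $\lambda r\le\gamma n$. So w.h.p.\ every candidate satisfies
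\[
\gamma\cost(P)/2-O(\gamma n)\le\cost(Y)\le2\gamma\cost(P)+O(\gamma n).
\]
In particular $\cost(Y)=O(n/\lambda)$, so $O(n)$ processors can run the reporting procedure on $Y$ for all candidates at once. The candidate with the least $\cost(Y)$ has $\cost(Y)=O(\gamma n)$, and hence $\cost(P)=O(n)$. We run the procedure on all of $P$ for that candidate. This proves~(i).

\emph{Noise.} The algorithm has $O(1)$ phases. Each consists of circuits of total size $O(n)$ and depth $O(\log n)$, or of $O(n)$ searches of depth $O(\log n)$, or of $O(n)$ single tests, or of exact bookkeeping. We handle the first three kinds by Theorem~\ref{thm:pipe}, Lemma~\ref{lem:walk}, and consecutive repetition, with $\Lambda=\Theta(\log n)$. Given $\omega$, each has a unique correct result, so a union bound proves~(ii).
\end{proof}

\paragraph{Splitting into Subproblems.}
A \emph{splitting} of $P$ is a family of pairs $(P_\Delta,N_\Delta)$. Each $P_\Delta\subseteq P$ has at least four points, and each $N_\Delta$ is a cone spanned by three derived vectors. We require that an oriented triple is a facet of $\conv(P)$ exactly when, for some $\Delta$, it is a facet of $\conv(P_\Delta)$ whose outer normal lies in $N_\Delta$.

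\begin{lemma}\label{lem:split}
There is an increasing function $\mu(n)=2^{O((\log\log n)^2)}$ such that the following holds for $n>n_0$ and every $\Lambda\ge\log n$. Under step-correlated noise, $O(n)$ processors can find a splitting with $\max|P_\Delta|\le\mu(n)$ and $\sum|P_\Delta|=O(n)$, in $O(\Lambda)$ span and with probability at least $1-2^{-\Lambda}$.
\end{lemma}
\begin{proof}
We first raise the confidence of Lemma~\ref{lem:lists} by a walk with $L=1$ and $\tau=\lceil\log n\rceil$. \textsc{Next} tosses fresh coins $\omega$, runs the algorithm, and records $\omega$ with the output. This state is valid if the output is the noise-free output for $\omega$ and is not an abort. \textsc{Check} reruns the algorithm on the same $\omega$, and accepts if the two outputs agree and are not aborts. By (i) and (ii), an epoch errs with probability at most $2^{-8\tau}$. So Lemma~\ref{lem:walk} gives us the hull of $R$ and its lists.

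The rest uses no primitives. For each vertex $v$ of $\conv(R)$, let $f_v$ be an incident facet with the shortest list. For each edge $e$ at $v$, with incident facets $f$ and $f'$, form $\Delta=(v,e)$ and set
\[
P_\Delta=P_{f_v}\cup P_f\cup P_{f'},\qquad N_\Delta=\operatorname{cone}(u_{f_v},u_f,u_{f'}),
\]
where $u_g$ denotes an outer normal of facet $g$. Then $4\le|P_\Delta|\le2(|P_f|+|P_{f'}|)$. Each facet plays the role of $f$ or $f'$ six times, which gives the size bounds.

For fixed $v$, the cones $N_\Delta$ form a fan that covers the normal cone of $v$. So all the cones together cover $\mathbb R^3$. Let $u\in N_\Delta$ be nonzero, and let $q\in P$ maximize $\langle u,q\rangle$. Then $\langle u,q-v\rangle\ge0$, so $\langle u_g,q-v\rangle\ge0$ for some $g\in\{f_v,f,f'\}$. Since $g$ contains $v$, this means that $q\in P_g\subseteq P_\Delta$. Thus $\conv(P)$ and $\conv(P_\Delta)$ have the same extreme face in direction $u$, as required.
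\end{proof}

\paragraph{Solving Tiny Subproblems.}
For very small sets we insert the points one at a time, and use the linear-size convexity check of Mehlhorn {\it et al.}~\cite{Mehlhorn} to drive a pushdown walk.

\begin{lemma}\label{lem:tiny}
Under step-correlated noise, $O(m)$ processors can compute the hull of $m\ge4$ input points in $m^{O(1)}+O(\Lambda)$ span, with probability at least $1-2^{-\Lambda}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:tiny}.
\end{proof}

\begin{theorem}\label{thm:3d}
Under step-correlated noise, a randomized algorithm computes the convex hull of $n$ points in general position in $\mathbb R^3$ with probability at least $1-\delta$, using $O(n)$ processors and $O(\log(n/\delta))$ span.
\end{theorem}
\begin{proof}
Let $\Lambda=c\log n+\log(1/\delta)$ for a large constant $c$. Split $P$ by Lemma~\ref{lem:split}. Then split every part again, in parallel, with its own size in place of $n$ but with the same $\Lambda$. Sets of size at most $n_0$ are left alone. The resulting sets have total size $O(n)$, and each has size at most
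\[
\max\{n_0,\mu(\mu(n))\}=2^{O((\log\log\log n)^2)}=(\log n)^{o(1)}.
\]
Lemma~\ref{lem:tiny} therefore solves them all in $O(\Lambda)$ span with $O(n)$ processors.

We now undo the two splits in turn. Each facet of each part tests whether its normal lies in the part's cone, repeating the test $O(\Lambda)$ times. An exact sort removes duplicates. At the end, sorting the edges links adjacent facets.

In total we invoke $O(n)$ routines, each failing with probability at most $2^{-\Lambda}$ given the past. A union bound completes the proof.
\end{proof}

\section{Lower Bounds and Corrupted Steps}
\begin{theorem}\label{thm:lower}
Fix $p\in(0,1/2)$ and a constant $a$, and allow any primitives on at most $a$ points. Let $n$ be large and $\delta\le1/3$. Consider an algorithm for sorting, 2D hulls, or 3D hulls that fails with probability at most $\delta$ under step-correlated noise. In the worst case it makes $\Omega(n\log(n/\delta))$ calls, and it makes calls in $\Omega(\log(n/\delta))$ different steps, however many processors it has.
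\end{theorem}
\begin{proof}
Fix $\lceil n/2\rceil$ points in convex position. Associate each of the other $N=\lfloor n/2\rfloor$ points with its own edge in 2D, or its own facet in 3D. Place it just inside or just outside, according to a bit $x_i$. For sorting, place a key just below or just above its own fixed key. In each case the correct output determines $x\in\{0,1\}^N$.

In each step, the adversary forms a fresh copy of $x$ with every bit flipped independently with probability $\eta=p/a$. It answers all calls of that step as if this copy were the input. Each answer is wrong with probability at most $a\eta=p$, so this adversary is legal.

If at most $T$ steps contain calls, the algorithm can be simulated from $T$ noisy copies of $x$. For uniform $x$, the best guess from these is the bitwise majority. Its bits are wrong independently, each with probability at least $\eta^T/2$. Hence $1-\delta\le\exp(-N\eta^T/2)$, which gives $T\ge\log(N/(4\delta))/\log(1/\eta)$.

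An algorithm with $Q$ calls can be simulated with at most $aQ$ independent noisy reads of single bits. Feige {\it et al.}~\cite{FRPU} show that computing even the majority of $N$ bits with error at most $\delta$ takes $\Omega(N\log(N/\delta))$ such reads.
\end{proof}

Because our upper bounds hold for every $\delta$, they also cover bursts that last many steps.

\begin{cor}\label{cor:seize}
Suppose that the adversary may also seize up to $B$ adaptively chosen steps and dictate all their answers, where $B$ is known. Then Theorems~\ref{thm:sort}, \ref{thm:2d}, and~\ref{thm:3d} hold with span $O(B+\log(n/\delta))$.
\end{cor}
\begin{proof}
Run the algorithm with failure parameter $\delta p^B$. Given such an adversary $\mathcal A$, let $\mathcal A'$ imitate it, except that at each seized step $\mathcal A'$ obeys only with probability $p$. Otherwise it answers truthfully from then on. Then $\mathcal A'$ is a step-correlated adversary.

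Imagine that its $B$ coins are tossed in advance. With probability $p^B$ they all say to obey, and conditioned on this the execution is distributed as it is under $\mathcal A$. So the failure probability under $\mathcal A$ is at most $p^{-B}\cdot\delta p^B=\delta$.
\end{proof}

\section{Discussion}
For sorting and for convex hulls in 2D and 3D, the known CREW PRAM bounds do not require independence between processors. It is enough that each answer is probably right given the earlier steps. Our proofs use sampling to make room for the pipeline, and we do not know whether the same bounds can be achieved deterministically, even for sorting. It would also be interesting to obtain the 3D bound from orientation tests alone, or with practical constants.

\appendix
\section{Deferred Details for Pointer Circuits}\label{app:group}
\begin{proof}[Proof of Lemma~\ref{lem:group}]
We merge binary tries in a pipeline. Pad $N$ to $2^h$. For an item $a$, a height $\ell\le h$, and a length $i\le t$, consider the dyadic block of $2^\ell$ positions containing $a$. The \emph{class} $(a,\ell,i)$ consists of the items in this block whose keys agree with that of $a$ in the first $i$ bits. Any member serves as a pointer to its class. For every triple we compute:
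\begin{itemize}
\item $Z$, the size of the class;
\item for $i<t$ and each bit $\beta$, a member $X_\beta$ whose next key bit is $\beta$;
\item for $\ell<h$, an item $Y$ of the sibling block with the same $i$-bit prefix.
\end{itemize}
A missing item is nil, and reading through nil gives nil or size zero.

For $\ell=0$, the values $Z$ and $X_\beta$ are immediate. For $i=0$, let $Y$ be the first item of the sibling block. Now write $a'=Y(a,\ell,i)$. Then $Z(a,\ell+1,i)=Z(a,\ell,i)+Z(a',\ell,i)$. For $X_\beta(a,\ell+1,i)$ we take a non-nil one of $X_\beta(a,\ell,i)$ and $X_\beta(a',\ell,i)$, if there is one. Finally, $Y(a,\ell,i+1)=X_\beta(a',\ell,i)$, where $\beta$ is the next bit of the key of $a$. Each entry depends only on entries with smaller $\ell+i$, so the depth is $O(h+t)$.

Output position $j$ now descends through the classes at height $h$, guided by their sizes. This finds the key of the $j$th item and its rank among equal keys. The position then descends through the blocks with $i=t$, using $Y$ and $Z$, to reach that item. This takes a chain of $O(h+t)$ gates per position.
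\end{proof}

\section{Deferred Details for Our 3D Convex Hull Algorithm}
\subsection{Searching an Arrangement}\label{app:sign}
\begin{proof}[Proof of Lemma~\ref{lem:sign}]
Let $G_3$ be the given functions. The zero set of each member that depends on $z$ is the graph of an affine function of $(x,y)$. Let $G_2$ consist of the pairwise differences of these functions, together with the members of $G_3$ that do not depend on $z$. Obtain $G_1$ from $G_2$ in the same way, eliminating $y$.

The roots of the nonconstant members of $G_1$ divide the $x$-axis into points and open intervals. Over each such cell, the graphs arising from $G_2$ have a fixed order, including ties. They divide the strip over the cell into a stack of graphs and open bands, on each of which $G_2$ has constant signs. In the same way, over each of these planar cells we obtain a stack of cells on which $G_3$ has constant signs.

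There are $s^{O(1)}$ cells, and each has a sample point with derived coordinates. We order each stack by comparing all pairs over the sample point of its base and counting. We then evaluate all signs at the final sample points and compact the lists. This takes size $s^{O(1)}$ and depth $O(\log s)$.

A query makes three successive binary searches. The region of a search node is a range of consecutive cells in one stack, and is described by at most six inequalities.
\end{proof}

\subsection{Building a Cutting}\label{app:prism}
\begin{proof}[Proof of Lemma~\ref{lem:prism}]
We build a sampling tree in which each node has a prism and the list of planes that cut it. The root's prism is $\mathbb R^3$.

\emph{Children.} Consider a node at depth $i$ with base $\Gamma$, ceiling $h$, and sample $S$. Divide $\Gamma$ according to which member of $S\cup\{h\}$ is lowest, keeping only the two-dimensional pieces. These are convex polygons with $O(s_i)$ corners in total, by Euler's formula. Cut each polygon by walls through its own corners. The resulting $O(s_i)$ trapezoids, each with the lowest member as its ceiling, are the children. They lie inside the parent, and no plane of $S$ cuts them.

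Every side of a trapezoid lies on a line over which two planes of $F$ agree, or is a wall through the intersection of two such lines. This stays true at every depth. So each prism is determined by $O(1)$ planes. It is therefore derived, and only $n^{O(1)}$ prisms are possible.

\emph{List sizes.} Fix a possible prism inside the parent that is cut by more than $m_{i+1}/2$ planes. These planes all belong to the parent's list, so the sample misses them with probability at most
\[
\Bigl(1-\frac{m_{i+1}}{2m_i}\Bigr)^{s_i}\le e^{-\lambda/2}.
\]
By a union bound, w.h.p.\ every child is cut by at most $m_{i+1}/2$ planes.

\emph{The circuit.} Each polygon is an intersection of $O(s_i)$ halfplanes. We find its sides and corners by testing all pairs of bounding lines against all the halfplanes, and we rank the corners by comparing all pairs. This takes size $s_i^{O(1)}$ and depth $O(\log s_i)$.

Write a child's base as $\conv(V)+\operatorname{cone}(U)$, with $1\le|V|\le4$ and $|U|=O(1)$, and let $h'$ be its ceiling. A plane $g$ cuts the child exactly when $g<h'$ at a point of $V$, or $g-h'$ decreases along a direction in $U$. Over all children, these are $O(s_i)$ linear conditions on the three coefficients of $g$. Apply Lemma~\ref{lem:sign} to them, and store at each sink the list of children that are cut.

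Each of the at most $m_i$ planes searches this structure with a chain of gates. Prefix sums and binary searches enumerate the resulting plane--child pairs. Unless there is an overflow, there are $O(s_im_{i+1})=O(\lambda m_i)$ pairs. Lemma~\ref{lem:group} groups them by child. The node thus meets the bounds required in Section~\ref{sec:pipe}. The leaves are the prisms of the cutting.

\emph{The search structure.} For searching, treat each base as including its left and lower sides but not its right and upper ones. This amounts to moving the query by $(\xi^2,\xi)$ for an infinitesimal $\xi>0$. The children's bases then partition the parent's base exactly.

At each node, apply Lemma~\ref{lem:sign} to the lines bounding the children. Intersect all regions of that structure with the node's base, and link each sink to the child determined by its signs. The total depth is $\sum_iO(\log s_i)=O(\log n)$. Let $\sigma(q)$ be the leaf whose base contains the projection of $q$.

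\emph{Properties (a)--(c).} If $k=r$, the root is the only prism. In general, $q\notin\sigma(q)$ only if a plane strictly below $q$ was sampled on the path to $\sigma(q)$. This proves~(a).

The node at depth $i$ on that path is determined by earlier coins. It samples one of the $j$ planes below $q$ with probability at most $s_ij/m_i\le\lambda j/k$. There are at most $\lambda$ levels, which proves~(b).

For~(c), replace $g<h'$ by $g\le h'$ in the conditions above. A plane that meets a prism without cutting it passes through a point of the ceiling above $V$. If no four planes share a point, there are at most $12$ such planes. Since $m_{i+1}\ge32$, the lists still fit w.h.p.
\end{proof}

\subsection{Tiny Hulls}\label{app:tiny}
\begin{proof}[Proof of Lemma~\ref{lem:tiny}]
A \emph{certified hull} of the first $i\ge4$ points has two parts. One is the list $\Sigma$ of oriented facets of their hull. The other gives, for each of these points not used by $\Sigma$, four of the first $i$ points whose tetrahedron contains it in its interior.

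\emph{Checking.} We use the criterion of~\cite{Mehlhorn}, with the centroid $o$ of the first four points as center. Given a purported certified hull with between $4$ and $2m$ triangles, verify that:
\begin{enumerate}
\item every directed edge of $\Sigma$ occurs exactly once, and so does its reverse;
\item $o$ is strictly beneath every triangle;
\item the ray from $o$ through the centroid of the first triangle meets no other triangle;
\item at each edge, the third vertex of either triangle is strictly beneath the other triangle;
\item every unused point lies in the interior of its tetrahedron.
\end{enumerate}
This takes $O(m)$ tests, and a correct certified hull passes them.

For the converse, take $o$ as the origin and consider the cones over the triangles. By 1 and 2, a ray that sweeps across an edge leaves one of its two cones and enters the other. So all generic rays lie in the same number of cones, and by 3 this number is one.

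Let $\phi_f$ be the linear function equal to $1$ on triangle $f$. Take a generic point $x$ in the cone of a triangle $g$, and follow a generic segment to $x$ from the cone of any triangle $f$. Suppose that it passes from the cone of $f_1$ to that of an adjacent triangle $f_2$. By 4, the function $\phi_{f_2}-\phi_{f_1}$ vanishes on the plane between the two cones and is positive on the side of $f_2$, which contains $x$. Summing over the crossings gives $\phi_f(x)\le\phi_g(x)$. Letting $x$ tend to a vertex $v$ of $g$ gives $\phi_f(v)\le1$.

Thus every triangle is a facet of the hull of the used points. By 1, $\Sigma$ is closed under adjacency, so it contains all facets. By 5, no unused point is extreme, so this is the hull of the first $i$ points.

\emph{The walk.} The first level orients the initial tetrahedron. Each insertion then takes $m+2$ levels. The first of these records, for each triangle of $\Sigma$, whether the new point lies beyond it. These answers determine the new facet list $\Sigma'$ combinatorially. Each of the next $m$ levels handles one inserted point, if there is any, that is unused by $\Sigma'$ and has no tetrahedron yet. It tests this point against the tetrahedra that join one vertex of $\Sigma'$ to the facets not containing that vertex, and records the one that contains it. The last level replaces $\Sigma$ by $\Sigma'$ and discards the answers.

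A state is valid if its certified hull and all its additional records are correct. \textsc{Check} and \textsc{Next} each use one batch of $O(m)$ tests, and one processor can do their bookkeeping in time $m^{O(1)}$. Lemma~\ref{lem:walk} applies with $L=O(m^2)$ and $\tau=m^{O(1)}$.
\end{proof}

\end{document}
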